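# A short proof of the oddity theorem for the Ricardo-Lemke algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a linear complementarity problem whose matrix has zero diagonal blocks and off-diagonal blocks $A^T$ and $B$, with $A+B\ge 0$. Bidard (2012) proved that the parametric Lemke algorithm finds an odd number of solutions at all but finitely many points of a nondegenerate curve of data, when the curve stays in a certain domain and starts and ends in the positive orthant. We derive that theorem from one inequality and from the fact that a bounded edge of a polyhedron has two endpoints. The curve need not return to the orthant. The determinant criterion for monotonicity and generic oddity in that domain follow from the same construction.

**Keywords.** Complementary pivoting, oddity, parametric Lemke algorithm, uniqueness

**JEL classification.** C61, C62, C63

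## 1 Introduction

The parametric Lemke algorithm follows a solution of a linear complementarity problem while the data move along a curve. In Bidard's (2012) Ricardian interpretation, two kinds of moves alternate. Either prices stay fixed and quantities adapt to demand, or demand stays fixed and prices jump. After a jump, the algorithm may have to travel backwards along the curve. Bidard's main theorem says that, under suitable assumptions, it nevertheless reaches the end of the curve and finds an odd number of solutions at almost every point on the way.

The original proof takes six lemmas. Most of them serve to construct successors and predecessors of oriented intervals and to exclude the ways in which the algorithm could retrace its steps. That work can be avoided by giving the moves no orientation. A move of the first kind is an interval of the parameter. A move of the second kind is an edge of the price polyhedron, and a single inequality shows that this edge is bounded. The intervals and edges fit end to end, and only one loose end lies at the beginning of the curve. The theorem can then be read off, by the classical argument of Lemke and Howson (1964).

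Section 2 states the assumptions, proves the inequality and describes the algorithm. Section 3 shows how the moves fit together, and Section 4 concludes the proof. No outside result is used beyond elementary facts on linear algebra and finite graphs. Section 5, which the main theorem does not need, recovers Bidard's other results. Section 6 compares the proof with earlier work.

*Notations:* $u\gg 0$ means that all components of $u$ are positive. The notation $u\ge 0\ [w]$ means $u\ge0$, $w\ge 0$ and $u^Tw=0$. The unit vectors of $R^n$ are $e_1,\dots,e_n$.

## 2 The problem and the algorithm

Let $A$ and $B$ be real $m\times n$ matrices, and let $q_1\in R^n$ and $q_2\in R^m_+$. The problem is to find prices $x\in R^n$ and activity levels $z\in R^m$ such that

$$A^Tz+q_1\ge 0\quad [x],\qquad\qquad Bx+q_2\ge 0\quad [z]. \tag{1}$$

We assume throughout that

**(H₁)** $A+B\ge 0$ entrywise,

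and we take $q_1$ in the convex domain

$$\mathcal D=\{B^Tv+s:\ v\ge 0,\ s\gg 0\},$$

which contains the positive orthant. (Requiring $v\neq0$, as Bidard does, gives the same set.)

**Lemma 1** *If $q_1=B^Tv+s$ with $v\ge0$ and $s\gg0$, every solution of (1) satisfies*

$$s^Tx+q_2^Tz\le q_2^Tv. \tag{2}$$

*In particular, the prices which solve (1) at a given $q_1\in\mathcal D$ are bounded, and $x=0$ if $q_1\gg0$.*

**Proof.** Complementarity and (H₁) give $q_1^Tx+q_2^Tz=-z^T(A+B)x\le0$. Hence $s^Tx+q_2^Tz\le -v^TBx\le v^Tq_2$. If $q_1\gg0$, take $v=0$. ∎

Like Bidard, we treat slack variables as activities. For $i\le m$, let $a_i$ and $b_i$ be the $i$th rows of $-A$ and $B$, written as columns, and let $c_i=q_{2i}$. For $i\le n$, let $a_{m+i}=b_{m+i}=e_i$ and $c_{m+i}=0$. Define the price polyhedron and the set of binding constraints by

$$P=\{x:\ b_i^Tx+c_i\ge0\text{ for all }i\},\qquad I(x)=\{i:\ b_i^Tx+c_i=0\}.$$

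With $y=(z,\,A^Tz+q_1)$, problem (1) becomes

$$x\in P,\qquad q_1=\sum_{i\in I(x)}y_ia_i,\qquad y\ge 0,\qquad y_i=0\text{ for }i\notin I(x). \tag{3}$$

Now fix $q_2$ and let $q_1(t)$, $t\in[0,1]$, be a continuous curve in $\mathcal D$ with $q_1(0)\gg0$. We say that $x$ *solves the problem at $t$* if (3) holds at $q_1(t)$ for some $y$. The nondegeneracy assumptions concern only the solutions along the curve:

**(H₂)** At any solution, $I(x)$ has at most $n$ elements. If it has $n$, both $(a_i)_{i\in I(x)}$ and $(b_i)_{i\in I(x)}$ are bases of $R^n$.

**(H₃)** At any solution, $y$ has at least $n-1$ positive components. There are only finitely many values of $t$, called *critical*, at which some solution has exactly $n-1$.

The first is Bidard's (H₂). The second follows from Bidard's (H₃), which, with our sign convention, lets the curve meet the cones generated by $n-1$ of the $a_i$ finitely many times, and those generated by $n-2$ never.

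Suppose that $|I(x)|=n$ and that $x$ solves the problem somewhere on the curve. By (H₂), there are finitely many such $x$, and $q_1(t)$ has continuous coordinates $y_i(t)$ in the basis $(a_i)_{i\in I(x)}$. The set of $t$ at which $x$ solves the problem is defined by the inequalities $y_i(t)\ge0$. It is closed, and its boundary points relative to $[0,1]$ are critical, so it has finitely many connected components.

A *phase* is such an $x$ together with a component $[\tau,\tau']$ of positive length. Its *ends* are $(x,\tau)$ and $(x,\tau')$. At a noncritical $t$, every solution has $n$ positive coordinates, which remain positive nearby. Therefore:

> (∗) The solutions at a noncritical $t$ correspond one-to-one to the phases which contain $t$.

At $t=0$, the vector $x=0$ solves the problem, and no other does, by Lemma 1. By (H₂), $I(0)=\{m+1,\dots,m+n\}$, so the coordinates are those of $q_1(0)\gg0$. Thus $(0,0)$ is an end, and the only one with $\tau=0$.

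The *Ricardo-Lemke algorithm* starts from that end and repeats two moves.

1. It runs through the current phase to its other end $(x,\tau)$, and stops if $\tau=0$ or $\tau=1$.
2. Otherwise it *pivots*. Keeping binding the constraints $i$ with $y_i(\tau)>0$, it moves the prices away from $x$ inside $P$ until a new constraint binds, at a point $x'$. It resumes with the phase of which $(x',\tau)$ is an end.

A phase is *monotone* or *antitone* according as $t$ increases or decreases along the run. The next section shows that the second move is well defined.

## 3 The pairing property

**Lemma 2** *The pivot at an end $(x,\tau)$ with $0<\tau<1$ is well defined. It leads to another end $(x',\tau)$, at which the pivot leads back to $(x,\tau)$.*

**Proof.** By (H₃), exactly one coordinate $y_j(\tau)$, $j\in I(x)$, vanishes. Let $L=I(x)\setminus\{j\}$ and

$$E=\{u\in P:\ L\subset I(u)\}.$$

As $(b_i)_{i\in I(x)}$ is a basis and the other constraints are slack at $x$, the set $E$ is an edge of $P$ issuing from $x$. Every point of $E$ solves the problem at $\tau$, with the same $y$. By Lemma 1, $E$ is bounded, so it is a segment $[x,x']$. A new constraint $k$ binds at $x'$, and $I(x')=L\cup\{k\}$ by (H₂).

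Let $y'_i(t)$ be the coordinates of $q_1(t)$ in the basis attached to $x'$, and let $a_L$ be the list of the $a_i$, $i\in L$. Cramer's rule gives

$$y_j(t)\det(a_L,a_j)=\det(a_L,q_1(t))=y'_k(t)\det(a_L,a_k), \tag{4}$$

so $y'_k$ is a nonzero constant multiple of $y_j$. For $i\in L$, the coordinates $y_i$ and $y'_i$ coincide at $\tau$, hence are positive near $\tau$. The zero of $y_j$ at $\tau$ is then isolated, by (H₃). Since $(x,\tau)$ is an end, $y_j$ is positive on one side of $\tau$ and negative on the other. The same is therefore true of $y'_k$, and $(x',\tau)$ is an end. It has the same set $L$, hence the same segment $E$, so its pivot leads to $x$. ∎

## 4 The oddity theorem

**Theorem 1** *Let $q_2\ge0$, and let $q_1(t)$, $t\in[0,1]$, be a continuous curve in $\mathcal D$ with $q_1(0)\gg0$. Under (H₁), (H₂) and (H₃), the Ricardo-Lemke algorithm reaches $t=1$ in finitely many moves, and so finds a solution at every point of the curve. At each noncritical $t$ it finds an odd number of distinct solutions, and there is exactly one more of them on monotone phases than on antitone phases.*

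**Proof.** Form a finite undirected graph whose nodes are the ends and whose links are the phases and the pivots. Each node lies on exactly one phase. By Lemma 2, it lies on exactly one pivot if $0<\tau<1$, and on none otherwise. The graph thus consists of disjoint paths and cycles, and the extremities of the paths are the nodes with $\tau=0$ or $\tau=1$. The algorithm walks along the path which starts at $(0,0)$. No other node has $\tau=0$, so that path finishes at $\tau=1$.

At $t=0$ there is one solution, and its phase is monotone. Let $t>0$ be noncritical. The parameter starts in $[0,t)$ and finishes in $[t,1]$, so it passes from the first interval to the second once more often than in the opposite direction. Pivots leave the parameter unchanged, and no phase has $t$ as its left endpoint. These passages are therefore exactly the phases of the path which contain $t$. By (∗), they give distinct solutions. ∎

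This contains both parts of Bidard's Theorem 1. For the first, take $q_1(1)$ to be the target vector, which may be critical. The second assumes in addition that $q_1(1)\gg0$, which we have not needed.

**Theorem 2** *Under the assumptions of Theorem 1, the total number of solutions at a noncritical $t$ is odd.*

**Proof.** We may assume $t>0$. Every other component of the graph is a cycle or a path with both extremities at $\tau=1$. It passes between $[0,t)$ and $[t,1]$ equally often in the two directions. By (∗), it contributes an even number of solutions. ∎

## 5 Direction of the moves and uniqueness

When $(a_i)_{i\in I(x)}$ and $(b_i)_{i\in I(x)}$ are bases, define the *sign* of $x$ by

$$\varepsilon(x)=\operatorname{sgn}\big(\det(a_i)_{i\in I(x)}\cdot\det(b_i)_{i\in I(x)}\big),$$

with the indices in the same order in both determinants. It is the sign of Bidard's ratio $\det\overline A_I/\det(-\overline B_I)$.

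**Theorem 3** *Under the assumptions of Theorem 1, a pivot from $x$ to $x'$ reverses the direction of $t$ if and only if $\varepsilon(x)\ne\varepsilon(x')$.*

**Proof.** We use the notations of Lemma 2. The nonzero linear forms $w\mapsto\det(b_L,w)$ and $w\mapsto w^T(x'-x)$ vanish on the same hyperplane, so they are proportional. The second is positive at $b_j$ and negative at $b_k$. Hence $\det(b_L,b_j)$ and $\det(b_L,b_k)$ have opposite signs.

The direction reverses when the two phases lie on the same side of $\tau$. By (4), this happens exactly when $\det(a_L,a_j)$ and $\det(a_L,a_k)$ have the same sign, that is, when $\varepsilon(x)\ne\varepsilon(x')$. ∎

**Corollary 1** *Under the same assumptions, the algorithm is monotone on the phases of sign $+1$ and antitone on those of sign $-1$. At a noncritical $t$, the signs of all the solutions add up to $1$. If they are all positive, the solution is unique.*

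**Proof.** Walk along any component of the graph. By Theorem 3, the product of the sign and the direction of $t$ is constant. On the algorithm's path it equals $+1$, because $\varepsilon(0)=1$. The counts in Theorems 1 and 2 show that this path contributes $1$ to the sum and every other component contributes $0$. ∎

The last result gives generic oddity a precise meaning for a fixed matrix, with no curve in the statement.

**Corollary 2** *Let $A$ and $B$ satisfy (H₁). For all $(q_1,q_2)\in\mathcal D\times R^m_+$ outside a finite union of hyperplanes, problem (1) has finitely many solutions, whose signs are defined and add up to $1$. Their number is therefore odd.*

**Proof.** Discard the $q_1$ which lie in a subspace spanned by $n-1$ of the $a_i$. For each linearly dependent family of the $b_i$, choose a nontrivial relation $\sum\lambda_ib_i=0$ and discard the hyperplane $\sum\lambda_ic_i=0$. (The relation involves some $i\le m$, so this is a proper condition on $q_2$.)

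For the remaining data, the binding $b_i$ are independent at every point of $P$. Hence $q_2\gg0$, as one sees at $x=0$. Moreover, every solution has $n$ positive coordinates and both its families are bases. So the solutions are finite in number and have signs.

Suppose first that any $n$ of the vectors $a_1,\dots,a_{m+n},q_1$ are independent. Choose $p\gg0$ outside all the subspaces spanned by $n-1$ of them. The segment from $p$ to $q_1$ lies in $\mathcal D$. It misses the span of any $n-2$ of the $a_i$, and it meets the span of any $n-1$ of them at most once and not at $q_1$. Thus (H₂) and (H₃) hold, and Corollary 1 applies at $t=1$.

In general, choose matrices $A^\nu\ge A$ which tend to $A$ and have that independence property. This is possible because $q_1$ has no zero component, so the determinants concerned are nonzero polynomials in the entries of $A$. Neither $P$ nor $\mathcal D$ changes. For large $\nu$, each price solution for $A$ remains one for $A^\nu$, with the same sign.

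Conversely, by (2), any sequence of solutions $(x^\nu,y^\nu)$ for $A^\nu$ has a subsequence which converges to a solution $(x,y)$ for $A$. Along that subsequence, eventually $y_i^\nu>0$ for all $i\in I(x)$, which forces $x^\nu=x$. So for large $\nu$ the two problems have the same price solutions with the same signs, and the first case applies. ∎

## 6 Precursors

The algorithm in this form, the extended system (3) and the substance of the theorems are due to Bidard (2012), who traces the procedure to Ricardo's theory of rent. As reported there, existence on $\mathcal D$ goes back to Dantzig and Manne (1974), the determinant condition to Erreygers (1995), and oddity in the absence of land to Bidard and Erreygers (1998).

The tools are classical as well. The decomposition into paths and cycles is that of Lemke and Howson (1964) and Lemke (1965). Eaves (1971) used it to prove oddity for a large class of complementarity problems, and Eaves and Scarf (1976) developed it for piecewise linear equations. Lemma 1 is a form of the copositivity computation by which unbounded rays are excluded in Lemke's method; see Dantzig and Manne (1974) and Evers (1978). Signs along pivoting paths come from Shapley (1974), and the first half of the proof of Theorem 3 is the well-known fact stated as Proposition 4 by Végh and von Stengel (2015).

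Appealing to these general frameworks would not shorten the proof. Our curve is only continuous, so the piecewise linear theory does not apply as it stands. An abstract pivoting theorem would replace only the first paragraph of the proof of Theorem 1, and Lemmas 1 and 2 would still be needed to check its hypotheses.

The contribution of this note is to remove most of the intermediate steps of Bidard's proof:

- Uniqueness at the start and the existence of a pivot (Lemmas 1 and 2 there) needed separate arguments, the second by a case analysis on the direction of the price change. Both now follow from inequality (2).
- Reversibility (Lemma 3 there) was checked by repeating the minimum ratio computation backwards. It is now automatic, because the segment $E$ is defined in the same way from either endpoint.
- The construction of predecessors and the two no-return arguments (Lemmas 4, 5 and 6 there) disappear, because the graph is undirected.

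Our definition of a phase also covers explicitly a curve which visits the same cone several times, or which touches its boundary without crossing it.

## 7 Conclusion

For a nondegenerate curve in $\mathcal D$ which starts in the positive orthant, the oddity theorem rests on two facts: prices are unique at the start, and they are bounded at each point of the curve. Under (H₁), one inequality gives both. The proofs of Theorems 1 to 3 use (H₁) and $\mathcal D$ in no other way, so they apply to any $A$ and $B$ for which these two facts, (H₂) and (H₃) hold. The solutions which the algorithm misses at a noncritical point lie on the other components of the graph, and they come in pairs of opposite signs.
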